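# Strategyproofing Randomized Peer Assessment: A Threshold at One Half in the Price of Partitioning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Competitive peer assessment can be made strategyproof by splitting the participants in two and having each half evaluate the other. Dhull, Jecmen, Kothari and Shah showed that this can cost almost half of the optimal assigned expertise, and that in the worst case the best split barely improves on a random one. We determine the cost for a venue that already caps every assignment probability at $q$ to deter collusion. We assume that each of $n$ agents authors one submission and gives and receives $k$ evaluations, that the objective is total similarity, and that $n\ge(k/q+2)^2$ is even. Relative to the best capped assignment, the worst-case fraction lost is $1-\frac1{2q}\pm O(k^{-1/2})$ for $q>1/2$. It is $\Theta(k^{-1/2})$ at $q=1/2$, and $\Theta(q/k)$ for $q$ below and bounded away from $1/2$. In the last regime, any split chosen without seeing the similarities loses $\Omega(\sqrt{q/k})$ in the worst case. Our guarantees are achieved in polynomial time and preserve the cap exactly.

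## 1 Introduction

In peer grading, proposal review and conference review, the evaluators often compete with the work they evaluate. The standard defense against strategic evaluations is partitioning [1, 11]. Agents are divided into subsets, evaluate only outside their own subset, and compete only inside it.

Partitioning rules out some well-qualified evaluators. Dhull et al. [6] measured this loss against the assignment of maximum total similarity. With two subsets and $k$ evaluations per agent, they identified $\frac{k+1}{2k+1}$ as the best worst-case ratio. A uniformly random partition already gives $\frac12$. By this measure, strategyproofness is expensive and optimizing the partition helps little.

Many venues do not use the maximum-similarity assignment. To deter collusion they draw the assignment at random, with no agent–submission pair having probability above a cap $q$ [8]. Caps near $1/2$ have been used in practice [10]. Such a venue has already given up some expertise, so we ask: *how much more must it give up to become strategyproof as well?* The case $q=1$ is the question of [6].

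Write $D=k/q$. Under one-to-one authorship, with $n\ge(D+2)^2$ divisible by the number of subsets, **our main contributions** are as follows.

1. We construct instances showing that two-subset partitioning must lose a fraction $\Omega(1/D)$ for every $q$, a fraction $\Omega(k^{-1/2})$ at $q=1/2$, and a fraction $1-\frac1{2q}-O(1/k)$ for $q>1/2$.
2. We give a polynomial-time algorithm that loses $O(1/(D-2k))$ for $q<1/2$, and at most $1-\frac1{2q}+O(k^{-1/2})$ for $q\ge1/2$. The guarantee holds for the assignment probability of every pair separately.
3. For $q\le1/2$, we show that the best two-subset partition chosen without seeing the similarities loses $\Theta(D^{-1/2})$ in the worst case. Away from the threshold, optimizing the partition therefore squares the loss.
4. We show that a uniformly random partition into *three* subsets loses only $O(1/D)$ for all $q\le1/2$.

Our algorithm splits the agents into random batches, signs each batch with the Gram–Schmidt walk [2, 7], and applies explicit corrections that cancel the first-order errors in the loads.

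Besides [6], the closest work is by Jecmen et al. [9], who study splitting reviewers between two review phases. They bound the loss of a random split in terms of an assignment with large loads. Our random baseline is an analogue of their result, and the benchmark in Corollary 1 is borrowed from them.

Graph-theoretic results cover the special case where $k=1$ and the similarity matrix is the adjacency matrix of a $D$-regular digraph. Christoph et al. [4] find a cycle factor with $O(n\log D/D)$ cycles, which the cycle-breaking method of [6] turns into a loss of $O(\log D/D)$. For undirected graphs, the path factors of [5] give $O(1/D)$. Our $O(1/D)$ bound allows arbitrary asymmetric similarities and loads as large as $0.49D$.

## 2 Background and Problem Formulation

### 2.1 Preliminaries

The agents are $[n]=\{1,\dots,n\}$, and agent $i$ authors submission $i$. We are given similarities $S\in[0,1]^{n\times n}$, where $S_{ij}$ is the expertise of agent $i$ for submission $j$. Fix a load $k\in\mathbb Z_+$ and a cap $q\in(0,1]$. Throughout,
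$$D=k/q\qquad\text{and}\qquad n\ge(D+2)^2 .$$
We assume that $n$ is divisible by the number of subsets in the final partition, which is two unless stated otherwise.

For matrices, $\le$ is the entrywise order and $\preceq$ is the positive semidefinite order. A nonnegative matrix is *substochastic* if all its row and column sums are at most $1$. All implicit constants are absolute. Running times count arithmetic operations.

### 2.2 Assignments

An *assignment* is a matrix $M\in\{0,1\}^{n\times n}$ with zero diagonal and all row and column sums equal to $k$. Its similarity is $\langle S,M\rangle=\sum_{i,j}S_{ij}M_{ij}$. A *fractional assignment with cap $q$* is a matrix $X\in[0,q]^{n\times n}$ with the same diagonal and sums. A random assignment $M$ *has cap $q$* if every entry of $\mathbb EM$ is at most $q$.

Given any fractional assignment $X$ with cap $1$, one can sample in polynomial time an assignment $M$ with $\mathbb EM=X$ [3, 8]. The best expected similarity under cap $q$ is therefore the value of the linear program
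$$\mathsf{Opt}_S(q)=\max\{\langle S,X\rangle: X\text{ is a fractional assignment with cap }q\}.$$

### 2.3 Strategyproofness via Partitioning

An assignment *respects* a partition of the agents if $M_{ij}=0$ whenever $i$ and $j$ lie in the same subset. Following [6], it is *strategyproof-via-partitioning* if it respects some partition into two subsets. The loads force these two subsets to have equal size.

For a random assignment, we require this property of every realization. The partition may itself be random, and the cap refers to all of the randomness.

### 2.4 Evaluation Metric

The price of strategyproofness is
$$\mathsf{Price}(k,q,n)=1-\inf_{S:\,\mathsf{Opt}_S(q)>0}\ \sup_M\ \frac{\mathbb E\langle S,M\rangle}{\mathsf{Opt}_S(q)},$$
where $M$ ranges over random strategyproof-via-partitioning assignments with cap $q$. A method is *oblivious* if the distribution of its partition does not depend on $S$. Its assignment may still depend on $S$.

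## 3 Theoretical Results

The following theorem summarizes our results for two subsets. Its proof is completed in Section 3.5.

**Theorem 1.** *There are absolute constants $c,C>0$ such that the following hold for all $k$, $q$ and even $n\ge(D+2)^2$.*

*(a) If $q<1/2$, then $\dfrac1{D+3}\le\mathsf{Price}\le\dfrac C{D-2k}$.*

*(b) If $q=1/2$, then $\dfrac c{\sqrt k}\le\mathsf{Price}\le\dfrac C{\sqrt k}$.*

*(c) If $q>1/2$, then $1-\dfrac1{2q}-\dfrac1{2k+1}\le\mathsf{Price}\le1-\dfrac1{2q}+\dfrac C{\sqrt k}$.*

### 3.1 Two Rounding Lemmas

Each of our algorithms starts from a fractional assignment $X$ with cap $q$ and works with $P=X/k$. This matrix is doubly stochastic, has zero diagonal, and has entries at most $1/D$. In particular, each of its rows and columns has squared Euclidean norm at most $1/D$.

**Definition 1.** Let $W$ be substochastic. A *$(B,\varepsilon)$-split of $W$ with $m$ labels* is a random pair $(z,Q)$, with $z\in[m]^n$ and $Q$ substochastic, such that:

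- $Q_{ij}=0$ whenever $z_i=z_j$;
- $Q\le BW$ in every realization;
- $|\mathbb EQ_{ij}-W_{ij}|\le\varepsilon W_{ij}$ for all $i,j$.

The first lemma repairs an unbiased reweighting whose loads are nearly feasible. The second turns a split into an assignment with exact loads. Both are proved in the appendices.

**Lemma 1.** *Let $W$ be a fixed substochastic matrix. Let $Y,H$ be random matrices with $0\le Y_{ij}\le2$, and put $Z_{ij}=W_{ij}Y_{ij}(1+H_{ij})$. Suppose that:*

- *$\mathbb EZ_{ij}=W_{ij}$ and $\mathbb EH_{ij}^2\le h$ whenever $W_{ij}>0$;*
- *every row or column sum $R$ of $Z$ satisfies $\mathbb E(R-1)_+\le\eta$.*

*Then for any $\delta\in(0,1]$ one can compute in polynomial time a substochastic $Q$ with*
$$Q_{ij}\le(1+\delta)W_{ij}Y_{ij}\qquad\text{and}\qquad|\mathbb EQ_{ij}-W_{ij}|\le(8\eta+5h/\delta)W_{ij}.$$

**Lemma 2.** *Let $m\ge2$ divide $n$, and let $(z,Q)$ be a $(B,\varepsilon)$-split of $P=X/k$ with $m$ labels and $B\le4$. Suppose that the label counts $n_a$ satisfy $\mathbb E\sum_a(n_a-n/m)^2\le n$. Then one can produce in polynomial time a partition into $m$ equal subsets and an assignment $M$ respecting it, such that $M$ has cap $q$ and*
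$$\mathbb EM\ \ge\ \min\Big\{1,\frac1{Bq}\Big\}\big(1-O(\varepsilon+m/D)\big)X .$$
*If the labels are independent and uniform, then the condition on the counts holds and the final partition is uniformly distributed.*

### 3.2 Baseline: Random Partitioning

All our hard instances have the same form. We choose a group $G$ of $N\le2D+3$ agents and a digraph on $G$. Similarities are $1$ on its arcs and $0$ elsewhere. At least $D+1$ agents lie outside $G$, so they can be assigned uniformly among themselves within the cap. To bound $\mathsf{Opt}_S(q)$ from below, it therefore suffices to give a fractional assignment on $G$.

Suppose that a partition puts $p$ members of $G$ in its first subset. In any assignment $M$ respecting it, each assigned pair of similarity $1$ has its evaluator or its author on the smaller side of $G$. Hence
$$\langle S,M\rangle\le2k\min\{p,N-p\}.\tag{1}$$

We also need an anti-concentration bound. Take a uniformly random half of a set of even size with $a\ge1$ marked and $b\ge1$ unmarked elements. For every $x$,
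$$\mathbb P[\text{exactly }x\text{ marked elements are chosen}]\le\sqrt{2/a+2/b}.\tag{2}$$
This follows from the hypergeometric formula, using $\binom ax\le2^a/\sqrt a$ and $\binom s{s/2}\ge2^s/\sqrt{2s}$.

**Proposition 1.** *Let $q\le1/2$. For every $S$, a uniformly random balanced partition supports a random assignment with cap $q$ and expected similarity at least $(1-O(D^{-1/2}))\mathsf{Opt}_S(q)$. Conversely, for every oblivious two-subset method, even one that ignores the cap, there is an $S$ on which its expected similarity is at most $\big(1-\frac1{16\sqrt{D+3}}\big)\mathsf{Opt}_S(q)$.*

*Proof.* Take independent uniform signs $\chi_i$ as labels. Apply Lemma 1 with $W=P$, $Y_{ij}=1-\chi_i\chi_j$, $H=0$ and $\delta=1/D$. Row $i$ of $Z$ sums to $1-\chi_i(P\chi)_i$, and columns are similar, so we may take $\eta=D^{-1/2}$. Lemma 2, applied to an optimal $X$, gives the first claim.

For the converse, let $N$ be the least odd integer with $N\ge D+1$, so that $N<D+3$. Put the complete digraph on a uniformly random group $G$ of size $N$. Giving each arc probability $k/(N-1)\le q$ shows that $\mathsf{Opt}_S(q)\ge kN$.

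By (1), the method obtains at most $k(N-|\sigma|)$, where $\sigma=2p-N$ is odd. The partition is balanced and independent of $G$, and $n\ge2N$. So by (2), each value of $\sigma$ has probability at most $2/\sqrt N$. An interval $[-x,x]$ contains at most $2x$ odd integers, which gives $\mathbb P[|\sigma|\le\sqrt N/8]\le1/2$. Thus $\mathbb E|\sigma|\ge\sqrt N/16$, and some choice of $G$ proves the claim. ∎

### 3.3 Worst-Case Upper Bounds

The next bounds apply to every partition, and they hold even if the strategyproof assignment ignores the cap. Part (c) adapts the example of [6, Theorem 1]. Part (b) needs a tournament in which every balanced partition leaves many agents short of suitable submissions.

**Theorem 2.** *In each case below, there is an $S$ with $\mathsf{Opt}_S(q)>0$ on which every strategyproof-via-partitioning assignment has similarity at most $\rho\cdot\mathsf{Opt}_S(q)$.*

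*(a) For any $q$: $\rho=1-\frac1{D+3}$.*

*(b) For $q=1/2$: $\rho=1-c/\sqrt k$, where $c>0$ is absolute.*

*(c) For any $q$: $\rho=\frac{d+1}{q(2d+1)}$, where $d=\lfloor D\rfloor$.*

*Proof.* (a) Use the complete digraph from Proposition 1. Since $N$ is odd, (1) bounds the similarity by $k(N-1)$, while $\mathsf{Opt}_S(q)\ge kN$.

(b) By (a), we may assume that $k$ exceeds any given absolute constant. Let $N=4k+1$ and $s=\lfloor k/2\rfloor$. Divide $G$ into sets $T$ and $T'$ of size $s$, a single vertex $v$, and a set $V$ of even size $4k-2s$. Fix regular tournaments on $T\cup T'\cup\{v\}$ and on $V\cup\{v\}$.

Pair each $i\in T$ with a twin in $T'$. Independently for each $i\in T$, choose a uniformly random half of $V$. Direct arcs from $i$ to that half, and from the other half to $i$. Give the twin the reverse orientations. The result is a tournament with all in- and out-degrees equal to $2k$. Giving each arc probability $1/2$ shows that $\mathsf{Opt}_S(1/2)\ge kN$.

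If a partition leaves fewer than $3k/2$ members of $G$ on one side, then (1) bounds the similarity by $3k^2\le\frac34kN$.

Now fix any other partition of $G$. Let $d_i$ be the number of out-neighbors of $i$ on the side opposite to $i$. Each side contains at least $k/2-1\ge k/4$ members of $V$. The variables $d_i$ for $i\in T$ are independent, and by (2) each takes any given value with probability at most $4/\sqrt k$. With $\gamma=2^{-24}$ and $k\ge\gamma^{-2}$,
$$\mathbb P\big[|d_i-k|\le\gamma\sqrt k\big]\le(2\gamma\sqrt k+1)\frac4{\sqrt k}\le12\gamma .$$
The probability that this event occurs for at least $s/2$ members of $T$ is at most $2^s(12\gamma)^{s/2}$. There are at most $2^N\le2^{9s}$ partitions, and $2^{10s}(12\gamma)^{s/2}<1$. Hence some tournament satisfies
$$\sum_{i\in G}|d_i-k|\ge\gamma s\sqrt k/2$$
for all of these partitions at once.

In any tournament, $\sum_id_i=p(N-p)\le2k(2k+1)=kN+k$. Agent $i$ contributes similarity at most $\min\{k,d_i\}$, so the total is at most
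$$\frac12\sum_{i\in G}\big(k+d_i-|d_i-k|\big)\le kN+\frac k2-\frac{\gamma s\sqrt k}4 .$$
For large $k$, this is at most $(1-c/\sqrt k)kN$.

(c) Take a regular tournament on $N=2d+1$ agents. Give each arc probability $q$ and each reversed arc probability $(k-qd)/d\le q$. This shows that $\mathsf{Opt}_S(q)\ge qdN$. A partition cuts at most $d(d+1)$ arcs. ∎

### 3.4 Partitions With More Than Two Subsets

A random partition perturbs each row and column sum of $P$ by about $D^{-1/2}$. With at least three subsets, an explicit correction cancels these errors to first order. This correction is also the first step of our two-subset algorithm.

**Lemma 3.** *Let $m\ge3$ and $\delta\in(0,1]$. From independent uniform labels in $[m]$, one can compute in polynomial time a $\big((1+\delta)\frac m{m-1},\ \frac{168}{\delta D}\big)$-split of $P$.*

*Proof.* Let $t=1/(m-1)\le1/2$. Let $u_1,\dots,u_m$ be unit vectors that sum to zero and have pairwise inner products $-t$. Put $\zeta_i=u_{z_i}$ and
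$$Y_{ij}=1-\langle\zeta_i,\zeta_j\rangle .$$
Thus $Y_{ij}$ is $0$ for equal labels and $m/(m-1)$ otherwise. For $\zeta,\zeta'\in\{u_1,\dots,u_m\}$, define
$$\omega(\zeta,\zeta')=\frac{\zeta+t\zeta'}{1-t^2},\qquad\varphi(\zeta,\zeta')=(1-\langle\zeta,\zeta'\rangle)\,\omega(\zeta,\zeta').$$
Then $\|\omega\|\le2$ and $\|\varphi\|\le3$. A uniform $\zeta'$ satisfies $\mathbb E\zeta'=0$ and $\mathbb E[\langle\zeta,\zeta'\rangle\zeta']=t\zeta$. Averaging over one argument at a time therefore gives
$$\mathbb E_{\zeta'}\,\varphi(\zeta,\zeta')=\zeta,\qquad\mathbb E_\zeta\,\varphi(\zeta,\zeta')=0.\tag{3}$$

Let $\alpha_i=\sum_jP_{ij}\zeta_j$ and $\beta_j=\sum_iP_{ij}\zeta_i$. Each has expected squared norm at most $1/D$. We apply Lemma 1 with $W=P$ and
$$H_{ij}=\langle\omega(\zeta_i,\zeta_j),\alpha_i\rangle+\langle\omega(\zeta_j,\zeta_i),\beta_j\rangle ,$$
which satisfies $\mathbb EH_{ij}^2\le16/D$.

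*Unbiasedness.* Let $i\ne j$. Then $\mathbb EY_{ij}=1$, and
$$Y_{ij}H_{ij}=\langle\varphi(\zeta_i,\zeta_j),\alpha_i\rangle+\langle\varphi(\zeta_j,\zeta_i),\beta_j\rangle .$$
Since $P$ has zero diagonal, $\alpha_i$ does not involve $\zeta_i$, and $\beta_j$ does not involve $\zeta_j$. By (3), both terms have mean zero. Hence $\mathbb EZ=P$.

*Loads.* Row $i$ of $Z$ sums to
$$1+\Big\langle\sum_jP_{ij}\big(\varphi(\zeta_i,\zeta_j)-\zeta_i\big),\ \alpha_i\Big\rangle+\sum_{j,l}P_{ij}P_{lj}\langle\varphi(\zeta_j,\zeta_i),\zeta_l\rangle .$$
Condition on $\zeta_i$. By (3), the first sum has independent mean-zero terms, so its expected squared norm is at most $9/D$. By Cauchy–Schwarz, its inner product with $\alpha_i$ has expected absolute value at most $3/D$.

In the double sum, the terms with $l=i$ total at most $3/D$ in absolute value. Every other nonzero term has $i,j,l$ distinct, and it averages to zero over $\zeta_j$ alone and over $\zeta_l$ alone. Two such terms are therefore uncorrelated unless they have the same unordered pair $\{j,l\}$. Their sum has second moment at most
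$$18\sum_{j,l}P_{ij}^2P_{lj}^2\le18/D^2 .$$

The construction is symmetric under transposition, so the same bounds hold for columns. We may thus take $\eta=11/D$, and Lemma 1 gives $\varepsilon\le88/D+80/(\delta D)\le168/(\delta D)$. ∎

**Theorem 3.** *Let $m\ge3$ divide $n$, let $\delta\in(0,1]$, and let $X$ be a fractional assignment with cap $q$. One can sample in polynomial time a uniformly random partition into $m$ equal subsets and an assignment $M$ respecting it, such that $M$ has cap $q$ and*
$$\mathbb EM\ge\min\Big\{1,\frac{1-1/m}{(1+\delta)q}\Big\}\Big(1-O\Big(\frac{m+1/\delta}D\Big)\Big)X .$$
*In particular, for $q\le1/2$, three random subsets lose only an $O(1/D)$ fraction of $\mathsf{Opt}_S(q)$.*

*Proof.* Combine Lemmas 2 and 3. For the last claim, take $m=3$, $\delta=1/3$ and an optimal $X$. ∎

The threshold $1-1/m$ cannot be raised. In the tournament of Theorem 2(c), any $m$ subsets cut at most $(1-1/m)N^2/2$ arcs. The ratio is therefore at most $\frac{1-1/m}q\big(1+\frac1{2d}\big)$.

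### 3.5 Batch-and-Balance Algorithm

The correction in Lemma 3 divides by $1-t^2$, which vanishes at $m=2$. Proposition 1 shows that no other correction can rescue a random two-subset partition. We therefore choose correlated signs, using the Gram–Schmidt walk of Bansal et al. [2]. The following guarantee is due to Harshaw et al., with their design parameter set to $1/2$.

**Theorem 4** ([7]). *Given vectors $x_1,\dots,x_p$ of Euclidean norm at most $\xi$, one can sample in polynomial time a vector $\chi\in\{\pm1\}^p$ with*
$$\mathbb E\chi=0,\qquad\operatorname{Cov}(\chi)\preceq2I,\qquad\operatorname{Cov}\Big(\sum_i\chi_ix_i\Big)\preceq2\xi^2I .$$

This controls linear functions of the signs, but the load errors also contain quadratic terms. To handle them, we first use Lemma 3 to move all weight onto pairs in different batches, and then sign the batches independently. The quadratic terms become sums of bilinear forms in independent vectors.

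**Lemma 4.** *Fix a division of $[n]$ into $m$ batches. Let $W$ be substochastic, with entries at most $w$ and with $W_{ij}=0$ whenever $i$ and $j$ share a batch. For any $\delta\in(0,1]$, one can sample in polynomial time a $\big(2(1+\delta),\ O(w\sqrt m+w/\delta)\big)$-split $(\chi,Q)$ of $W$ with labels $\pm1$, such that $\mathbb E\chi\chi^\top\preceq2I$.*

*Proof.* Let $x_i$ be the concatenation of column $i$ and row $i$ of $W$, so that $\|x_i\|^2\le2w$. Apply Theorem 4 independently in each batch. Put $\alpha=W\chi$ and $\beta=W^\top\chi$. Independence of the batches gives
$$\mathbb E\chi\chi^\top\preceq2I,\qquad\mathbb E\alpha\alpha^\top\preceq4mwI,\qquad\mathbb E\beta\beta^\top\preceq4mwI .$$
Each row and column of $W$ has squared norm at most $w$, so
$$\mathbb E\alpha_i^2,\ \mathbb E\beta_j^2\le2w,\qquad\mathbb E(W\beta)_i^2,\ \mathbb E(W^\top\alpha)_j^2\le4mw^2.\tag{4}$$

We also claim that if a fixed matrix $A$ vanishes on all pairs that share a batch, then
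$$\mathbb E(\chi^\top A\chi)^2\le8\|A\|_F^2.\tag{5}$$
To see this, write $\chi^{(a)}$ for the signs in batch $a$ and $A^{(ab)}$ for the blocks of $A$. Then
$$\chi^\top A\chi=\sum_{a<b}\chi^{(a)\top}F^{(ab)}\chi^{(b)},\qquad F^{(ab)}=A^{(ab)}+A^{(ba)\top}.$$
Distinct summands are uncorrelated, because some batch occurs in exactly one of them and its signs have mean zero. Each summand has second moment at most $2\,\mathbb E\|F^{(ab)}\chi^{(b)}\|^2\le4\|F^{(ab)}\|_F^2$. Since $\sum_{a<b}\|F^{(ab)}\|_F^2\le2\|A\|_F^2$, this proves (5).

Let $(\chi',\alpha',\beta')$ be an independent copy of $(\chi,\alpha,\beta)$. We apply Lemma 1 with
$$Y_{ij}=1-\chi_i\chi_j,\qquad H_{ij}=\chi_i\alpha_i+\chi_j\beta_j+\mu_{ij},\qquad\mu_{ij}=\chi_i'\beta_j'+\chi_j'\alpha_i' .$$
By (4), $\mathbb E\mu_{ij}^2\le8w$ and $\mathbb EH_{ij}^2\le32w$. Since $\chi_i^2=\chi_j^2=1$,
$$Y_{ij}(1+H_{ij})=Y_{ij}+(\chi_i-\chi_j)(\alpha_i-\beta_j)+Y_{ij}\mu_{ij}.\tag{6}$$

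*Unbiasedness.* Suppose that $W_{ij}>0$. Then $i$ and $j$ lie in different batches, so $\mathbb EY_{ij}=1$. The variable $\alpha_i$ involves only batches other than that of $i$, so $\mathbb E\chi_i\alpha_i=0$. Likewise $\mathbb E\chi_j\beta_j=0$. The middle term of (6) therefore has mean
$$-\mathbb E[\chi_i\beta_j+\chi_j\alpha_i]=-\mathbb E\mu_{ij}.$$
By independence, the last term has mean $\mathbb E\mu_{ij}$. Hence $\mathbb EZ=W$.

*Loads.* Let $r_i=\sum_jW_{ij}$. By (6), row $i$ of $Z$ sums to
$$\Big[r_i-(1-r_i)\chi_i\alpha_i-\alpha_i^2\Big]-\chi_i(W\beta)_i+\chi_i'(W\beta')_i+(\alpha_i')^2+\sum_jW_{ij}\chi_j\beta_j-\chi_i\sum_jW_{ij}\mu_{ij}\chi_j .$$
The bracket is at most $1$, because $r_i\le1$ and $|\alpha_i|\le1$. We bound the expected absolute values of the other terms.

- By (4), the next three terms contribute at most $(4\sqrt m+2)w$ in total.
- The first sum is $\chi^\top A\chi$ with $A_{jl}=W_{ij}W_{lj}$. This matrix vanishes within batches and has $\|A\|_F^2\le w^2$. By (5), the sum contributes at most $3w$.
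- Conditioning on $\chi'$ shows that the last sum has second moment at most $2\sum_jW_{ij}^2\,\mathbb E\mu_{ij}^2\le16w^2$. It contributes at most $4w$.

Columns are symmetric. Lemma 1 with $\eta=(4\sqrt m+9)w$ and $h=32w$ completes the proof. ∎

> **Algorithm 1: Batch-and-Balance**
>
> **Input:** a fractional assignment $X$ with cap $q$, and $\delta\in[1/D,1]$.
>
> 1. Set $P=X/k$, $\delta_0=\delta/7$ and $m=1+\lceil1/\delta_0\rceil$.
> 2. Place each agent in one of $m$ batches, independently and uniformly. Apply Lemma 3 to $P$ with parameter $\delta_0$, and call the resulting matrix $W$.
> 3. Apply Lemma 4 to $W$ and these batches with parameter $\delta_0$, obtaining $(\chi,Q)$.
> 4. Apply Lemma 2 to $(\chi,Q)$ with two labels. Return its partition and assignment.

**Theorem 5.** *Algorithm 1 runs in polynomial time and returns a random strategyproof-via-partitioning assignment $M$ with cap $q$, such that*
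$$\mathbb EM\ \ge\ \min\Big\{1,\frac1{2q(1+\delta)}\Big\}\Big(1-O\Big(\frac1{\delta D}\Big)\Big)X .$$

*Proof.* Since $m/(m-1)\le1+\delta_0$, Step 2 gives $W\le(1+\delta_0)^2P\le2P$. It also gives $|\mathbb EW-P|\le\varepsilon_1P$ with $\varepsilon_1=O(1/(\delta D))$.

Conditioned on the batches, Lemma 4 applies with $w=2/D$. Its error is $\varepsilon_2=O(1/(\delta D))$, because $m=O(1/\delta)$. Therefore
$$Q\le2(1+\delta_0)^3P\le2(1+\delta)P,\qquad|\mathbb EQ-P|\le(\varepsilon_1+2\varepsilon_2)P .$$
The two label counts satisfy
$$\mathbb E\sum_a(n_a-n/2)^2=\frac12\,\mathbb E\Big(\sum_i\chi_i\Big)^2\le n .$$
Lemma 2 with $B=2(1+\delta)$ now gives the guarantee. Since $m=O(D)$, every step takes polynomial time. ∎

*Proof of Theorem 1.* The lower bounds on the price follow from Theorem 2. For (c), note that $d\ge k$ and $2q>1$, so
$$\frac{d+1}{q(2d+1)}=\frac1{2q}+\frac1{2q(2d+1)}\le\frac1{2q}+\frac1{2k+1}.$$

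For the upper bounds, run Algorithm 1 on an optimal $X$. If $q<1/2$, take $\delta=1-2q$. Then $2q(1+\delta)=1-\delta^2\le1$ and $\delta D=D-2k$. If this $\delta$ is below $1/D$, the claimed bound is trivial for $C\ge1$. If $q\ge1/2$, take $\delta=k^{-1/2}$ and use $D\ge k$. ∎

The result also applies in the uncapped model of [6], whenever a good assignment with larger loads exists.

**Corollary 1.** *Let $\ell>2k$ be an integer and let $n\ge(\ell+2)^2$ be even. Let $s_\ell$ be the mean similarity per assigned pair in the best unrestricted assignment with loads $\ell$. A randomized polynomial-time algorithm finds a strategyproof-via-partitioning assignment with loads $k$ and expected mean similarity at least $\big(1-\frac C{\ell-2k}\big)s_\ell$. On some instances, no such assignment exceeds $\big(1-\frac1{\ell+3}\big)s_\ell$.*

*Proof.* Take $q=k/\ell$, so that $D=\ell$. The fractional assignments with cap $q$ are exactly $k/\ell$ times those with loads $\ell$ and cap $1$. Hence $\mathsf{Opt}_S(q)=kn\,s_\ell$. Apply Theorem 5 as above, and Theorem 2(a). ∎

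## 4 Discussion

For a venue that caps assignment probabilities at $q\le1/2$, the additional price of strategyproofness vanishes as $k/q$ grows. For any fixed larger cap it does not. Away from the threshold, odd groups of mutual experts are the worst case up to a constant factor, and a two-subset method can match them only by using the similarities to choose its partition.

Several questions remain. First, our constants are large, so the guarantees give no useful numerical bound at values such as $k=3$ and $q=1/2$. We have not tested the algorithm on conference data. Second, for fixed $q<1/2$, we do not know whether the price is $(1+o(1))/D$. Our bounds also do not match when $q$ tends to $1/2$ from below. Third, we have no lower bound matching the $O(1/D)$ loss for three subsets, and the true loss may be much smaller. Finally, we assume one-to-one authorship, and it would be valuable to extend the corrections in Lemmas 3 and 4 to general authorship graphs.

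# Appendices

## A Proof of Lemma 1

Clip each $H_{ij}$ to $[-\delta,\delta]$, and let $Z'$ be the resulting version of $Z$. Then
$$0\le Z'_{ij}\le(1+\delta)W_{ij}Y_{ij}\le4W_{ij}.$$
Since $(|x|-\delta)_+\le x^2/(4\delta)$, we have $\mathbb E|Z'_{ij}-Z_{ij}|\le W_{ij}h/(2\delta)$.

Let $R_i$ and $C_j$ be the row and column sums of $Z'$. As $W$ is substochastic, both $\mathbb E(R_i-1)_+$ and $\mathbb E(C_j-1)_+$ are at most $\eta+h/(2\delta)$.

Set $Q_{ij}=Z'_{ij}/\max\{1,R_i,C_j\}$. This matrix is substochastic, and
$$0\le Z'_{ij}-Q_{ij}\le4W_{ij}\big((R_i-1)_++(C_j-1)_+\big).$$
Hence $|\mathbb EQ_{ij}-W_{ij}|\le\big(8\eta+4h/\delta+h/(2\delta)\big)W_{ij}$. ∎

## B Proof of Lemma 2

**Step 1: equalize the subsets.** From each label class with $n_a>n/m$, remove $n_a-n/m$ uniformly chosen agents. Distribute them uniformly among the vacancies in the other classes. Let $Q^{(1)}$ be $Q$ with the rows and columns of the moved agents set to zero.

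Given $(z,Q)$, each agent moves with probability at most
$$\pi=\frac mn\max_a(n_a-n/m).$$
The condition on the counts gives $\mathbb E\pi\le m/\sqrt n\le m/D$. Since $Q\le BP$,
$$(1-\varepsilon')P\le\mathbb EQ^{(1)}\le(1+\varepsilon)P,\qquad\text{where }\varepsilon'=\varepsilon+2Bm/D .$$

For independent uniform labels, $\mathbb E\sum_a(n_a-n/m)^2=n(1-1/m)\le n$. In that case the distribution of the new partition is invariant under permuting the agents, so it is uniform. From now on, $z$ denotes the new labels.

**Step 2: complete the loads.** Let $f_i\in[0,1]$ be the amount by which the sum of row $i$ of $Q^{(1)}$ falls short of $1$. Define $f'_j$ in the same way for column $j$. The two families have the same mean $\tau$, and $\mathbb E\tau\le\varepsilon'$. Let $R_a$ and $C_a$ be the means of $f$ and $f'$ over class $a$, and put $t=1/(m-1)$.

We choose $g\in[0,5\tau]$ and numbers $e_{ab}\in[0,8]$, for $a\ne b$, such that
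$$t\sum_{b\ne a}(C_b+e_{ab})=g\quad\text{for all }a,\qquad t\sum_{a\ne b}(R_a+e_{ab})=g\quad\text{for all }b.\tag{7}$$

If $m=2$, then $R_a=C_b$ for $a\ne b$, since both are determined by the total weight from class $a$ to class $b$. We take $e_{ab}=R_b$ and $g=2\tau$.

If $m\ge3$, put $\tilde R_a=R_a-\tau$ and $\tilde C_a=C_a-\tau$. We take
$$g=5\tau,\qquad e_{ab}=4\tau+\frac t{1-t^2}\big(\tilde C_a+t\tilde C_b+\tilde R_b+t\tilde R_a\big).$$
Both $\tilde R$ and $\tilde C$ sum to zero, so $t\sum_{b\ne a}C_b=\tau-t\tilde C_a$ and $t\sum_{b\ne a}e_{ab}=4\tau+t\tilde C_a$. This gives the first equation in (7), and the second is symmetric. Since $0\le R_a,C_a\le m\tau$, we have $t|\tilde R_a|,\,t|\tilde C_a|\le\tau$. Thus $|e_{ab}-4\tau|\le2\tau/(1-t)\le4\tau$, and so $e_{ab}\in[0,8]$.

Let $U_{ij}=\frac m{(m-1)n}\le\frac2n$ if $z_i\ne z_j$, and $U_{ij}=0$ otherwise. This matrix is doubly stochastic. With $e_{aa}=0$, define
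$$Q^{(2)}_{ij}=\frac{Q^{(1)}_{ij}+U_{ij}\,(f_i+f'_j+e_{z_iz_j})}{1+g}.$$
By (7), $Q^{(2)}$ is doubly stochastic. It vanishes within classes, and
$$Q^{(1)}_{ij}-5\tau BP_{ij}\le Q^{(2)}_{ij}\le Q^{(1)}_{ij}+20/n .$$
In particular, $\mathbb EQ^{(2)}\ge(1-(1+5B)\varepsilon')P$.

**Step 3: enforce the caps.** Put
$$\lambda=\min\Big\{1,\frac1{Bq}\Big\}\Big(1-\varepsilon-\frac{20}D\Big)_+,\qquad Q^{(3)}=\lambda Q^{(2)}+(1-\lambda)U .$$
If $\lambda=0$, then every entry of $Q^{(3)}$ is at most $2/n\le1/D\le1/k$. Otherwise, we use $Q^{(3)}_{ij}\le\lambda Q^{(1)}_{ij}+20/D^2$ and $k=qD\le D$ to obtain
$$Q^{(3)}_{ij}\le\frac{1-20/D}k+\frac{20}{D^2}\le\frac1k,\qquad\mathbb EQ^{(3)}_{ij}\le\frac{(1-\varepsilon-20/D)(1+\varepsilon)}D+\frac{20}{D^2}\le\frac1D .$$

In both cases, $kQ^{(3)}$ is a fractional assignment with cap $1$ that vanishes within classes. Sample an assignment $M$ with this conditional mean, as in Section 2.2. Then $M$ respects the partition, and $\mathbb EM_{ij}\le k/D=q$. Finally,
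$$\mathbb EM\ge\lambda k\,\mathbb EQ^{(2)}\ge\min\Big\{1,\frac1{Bq}\Big\}\big(1-O(\varepsilon+m/D)\big)X .\qquad∎$$
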